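# When Can the Best Safe Cutoffs Be Learned? Tree Metrics and Minimax Regret in Multi-Cutoff Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a regression discontinuity (RD) design with several cutoffs, Lipschitz bounds on cross-group differences give every new set of cutoffs a worst-case welfare guarantee. We ask whether the cutoffs with the best guarantee can be learned from data. We show that uniformly vanishing regret is possible if and only if the Lipschitz constants are distances in trees that grow in the order of the cutoffs. Otherwise, as with three groups and a common constant, the minimax regret stays bounded away from zero. Additional smoothness restores learnability, but one derivative is lost from the rate. For $Q$ ordered groups and $n$ observations, we determine the minimax rate for all $Q\le n$. It equals $n^{-1/5}$ throughout $n^{1/5}\le Q\le n^{3/5}$.

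## 1 Introduction

Many programs apply different eligibility cutoffs to different groups. A group that is untreated at some score can then be compared with groups that are treated there. Zhang, Ben-Michael and Imai (2022), henceforth ZBI, use this comparison for policy learning. They limit how fast the difference between two groups can change, extrapolate from a reference group, and choose the cutoffs with the highest worst-case welfare. Their learned policy is asymptotically no worse than the status quo, and its error is governed by the rate of boundary regression.

With three or more groups, a single reference need not serve for the whole extrapolation. One can follow one group for part of the way and then switch to another. When the differences are Lipschitz throughout the range of scores, every such *relay* gives a valid bound, and the best relay gives the sharp one. We ask whether the welfare certified by this bound can be obtained from a sample.

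The answer depends on the Lipschitz constants, viewed as a metric on the groups. We define a number $D$ that measures how far they are from tree metrics aligned with the cutoffs, and we prove three results.

1. For Lipschitz regression functions, the limiting minimax regret is of order $D$. The best safe policy is therefore uniformly learnable exactly when $D=0$.
2. For $\beta$-smooth regression functions, the minimax rate is $n^{-\beta/(2\beta+1)}$ if $D=0$. If $D>0$, it is $n^{-(\beta-1)/(2\beta+1)}$ up to a logarithmic factor.
3. For $Q$ equally spaced groups on a line, the minimax rate passes from $(Q^2/n)^{1/3}$ to $n^{-1/5}$ to $(Q/n)^{1/2}$ as $Q$ grows.

The lower bounds concern the regret of every learning rule, and they hold with binary outcomes and a known distribution of scores.

**Related Work.** Cattaneo et al. (2021) extrapolate in multi-cutoff designs under constant differences. Sun (2023) and Okamoto and Ozaki (2024) obtain bounds by restricting the slope of the difference. Variation-type terms appear in the latter paper when this restriction is combined with monotonicity. In difference-in-differences, Ye et al. (2020) sum period-by-period minima over two control groups, which is a discrete precursor of our relay. Our identification formula applies the extension of McShane (1934) to slopes, and our tree condition uses the gates of Dress and Scharlau (1987). Our contribution is the learning theory for this bound.

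The maximin criterion follows Ben-Michael et al. (2021) and ZBI. D'Adamo (2021) and Ben-Michael (2025) learn policies from bounds that depend on the *levels* of regression functions. Khan, Saveski and Ugander (2023) estimate sharp Lipschitz bounds at essentially the pointwise regression rate. Our bound depends on *derivatives*, so these guarantees do not carry over.

The instability we exploit is that of total variation, a functional of the one-sided kind studied by Donoho (1988). Our lower bound under smoothness uses the moment-matching method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

**Organization of the paper.** Section 2 states the problem, Section 3 derives the sharp bound, and Section 4 constructs learning rules. Section 5 gives the main results and Section 6 concludes. Proofs are in the appendix.

## 2 Problem setup and notation

### 2.1 The design

We observe $n\ge2$ independent copies of $(X,G,Y)$, with score $X\in[0,1]$ and group $G\in\{1,\dots,Q\}$, $Q\ge2$. The status quo is $\tilde\pi(x,g)=\mathbf 1(x\ge c_g)$, where $0<c_1<\dots<c_Q<1$. Let $\ell=\min_g(c_{g+1}-c_g)$, and write
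$$m(w,x,g)=\mathbb E[Y(w)\mid X=x,G=g],\qquad \tilde m(x,g)=m(\tilde\pi(x,g),x,g).$$
Primes on functions denote derivatives in the score. The groups observed under condition $w$ at score $x$ form the set $\mathcal R_w(x)=\{a:\tilde\pi(x,a)=w\}$.

**Assumption 1 (Lipschitz differences).** Each $m(w,\cdot,g)$ is absolutely continuous. For $g\ne g'$, the difference $m(w,\cdot,g)-m(w,\cdot,g')$ is Lipschitz on $[0,1]$ with a known constant $\lambda_{wgg'}=\lambda_{wg'g}>0$.

This is stronger than the assumption of ZBI, who impose the inequality only between an existing cutoff and the scores in the extrapolation interval. Ours results from requiring theirs wherever the cutoffs happen to be placed. It is also the form used by Okamoto and Ozaki (2024).

Replacing the constants by shortest-path distances does not change the assumption. We therefore take $\lambda_0$ and $\lambda_1$ to be metrics on the groups, with largest entry $\bar\lambda$.

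### 2.2 The best safe policy

Let $\Pi$ consist of the policies $\pi(x,g)=\mathbf 1(x\ge t_g)$ with $t_g\in[c_1,c_Q]$. The value of $\pi$ is $V(\pi,m)=\mathbb E[m(\pi(X,G),X,G)]$. Let $\mathcal M$ be the set of all $m$ that satisfy Assumption 1 and agree with $\tilde m$. Define
$$\underline V(\pi)=\inf_{m\in\mathcal M}V(\pi,m),\qquad \operatorname{Reg}(\pi)=\max_{\pi'\in\Pi}\underline V(\pi')-\underline V(\pi).$$
This regret excludes the loss due to partial identification. An analyst who knew the law of the data could make it zero.

## 3 Sharp extrapolation through relays

### 3.1 The worst-case policy value

Define the extreme slopes allowed by the available references,
$$\sigma_1(u,g)=\min_{a\in\mathcal R_1(u)}\{\tilde m'(u,a)+\lambda_{1ag}\},\qquad \sigma_0(u,g)=\max_{a\in\mathcal R_0(u)}\{\tilde m'(u,a)-\lambda_{0ag}\},$$
with value zero where the reference set is empty. Let
$$\underline m(1,x,g)=\tilde m(c_g+,g)+\int_{c_g}^x\sigma_1(u,g)\,du,\qquad \underline m(0,x,g)=\tilde m(c_g-,g)+\int_{c_g}^x\sigma_0(u,g)\,du.$$
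For $x\in[c_1,c_Q]$, let $\Delta(x,g)=\underline m(1-\tilde\pi(x,g),x,g)-\tilde m(x,g)$.

**Proposition 1 (Sharp bound).** Let each $\tilde m(\cdot,g)$ be absolutely continuous on both sides of $c_g$. Then $\mathcal M$ is nonempty if and only if, for both $w$ and almost every $u$,
$$|\tilde m'(u,a)-\tilde m'(u,b)|\le\lambda_{wab}\quad\text{for all }a,b\in\mathcal R_w(u).\tag{1}$$
In that case $\underline m\in\mathcal M$, and every $\pi\in\Pi$ satisfies
$$\underline V(\pi)=V(\pi,\underline m)=\mathbb E[Y]+\mathbb E\big[\mathbf 1\{\pi(X,G)\ne\tilde\pi(X,G)\}\,\Delta(X,G)\big].\tag{2}$$

Thus $\Delta$ is the guaranteed gain from reversing a unit's assignment. Because one model is worst for all policies, our lower bounds on regret are also shortfalls in true welfare under that model.

Switching references can matter a great deal. Suppose group 3 is at distance $\lambda$ from groups 1 and 2, which are at distance $2\lambda$ from each other. On $[c_2,c_3]$, let $\tilde m(\cdot,1)=-\tilde m(\cdot,2)$ be a sawtooth with slopes $\pm\lambda$. The treated mean of group 3 must then have slope zero, so it is point identified. The all-reference interval of ZBI, which intersects the single-reference intervals, has width close to $2\lambda(c_3-x)$ when the teeth are small.

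### 3.2 Trees aligned with the cutoffs

The best reference generally depends on unknown slopes. To describe when it does not, let
$$D_1=\max_{g\ge2}\ \min_{a<g}\ \max_{b<g}\ (\lambda_{1ba}+\lambda_{1ag}-\lambda_{1bg}).\tag{3}$$
Define $D_0$ from $\lambda_0$ in the same way, with the order of the groups reversed. We call $D=D_0\vee D_1$ the *tree defect*.

Let $\operatorname{pa}(g)$ be a minimizing $a$ in (3). For $k<g$, let $a(k,g)$ be the first term of $\operatorname{pa}(g),\operatorname{pa}(\operatorname{pa}(g)),\dots$ that is at most $k$.

**Proposition 2 (Fixed relays).**

(i) $D_1=0$ if and only if $\lambda_1$ is the path metric of a weighted tree on $\{1,\dots,Q\}$ in which each $g\ge2$ has exactly one neighbor with a lower cutoff.

(ii) Under (1), for $k<g$, $a=a(k,g)$ and almost every $u\in(c_k,c_{k+1})$,
$$0\le\tilde m'(u,a)+\lambda_{1ag}-\sigma_1(u,g)\le QD_1.$$

The mirror statements hold for $w=0$.

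Let $\Delta^{\rm rel}$ be defined like $\Delta$, using these fixed references in place of the optimal ones. Then
$$0\le\Delta-\Delta^{\rm rel}\le QD.\tag{4}$$
The derivatives now integrate out. Hence $\Delta^{\rm rel}(x,g)$ is a known number plus a signed sum of at most $2Q$ values or one-sided limits of $\tilde m$.

**Remark 1.** Two groups always give $D=0$. A common constant $\lambda$ with $Q\ge3$ gives $D=\lambda$. If $\lambda_0=\lambda_1$, then $D=0$ exactly when $\lambda_{wgg'}=|z_g-z_{g'}|$ for some $z_1<\dots<z_Q$. Indeed, the metric determines its tree, and each group then has at most one lower and one higher neighbor, which forces $\operatorname{pa}(g)=g-1$.

## 4 Learning the cutoffs from data

Split the sample into two halves. Let $\hat m(x,g)$ be the outcome of the first-half observation from group $g$ that is nearest to $x$ on the same side of $c_g$, or zero if there is none.

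We smooth this interpolant in the manner of Gasser and Müller (1979). For $j\in\{0,1\}$, choose a polynomial $\kappa_j$ with $\int_0^1\kappa_j(z)z^k\,dz=\mathbf 1(k=j)$ for $0\le k\le\lceil\beta\rceil$, where $\beta$ is the smoothness in Assumption 2 below. Estimate the $j$th derivative of $\tilde m(\cdot,g)$ at $x$ by
$$(\pm h)^{-j}\int_0^1\kappa_j(z)\,\hat m(x\pm hz,g)\,dz,\qquad h\asymp n^{-1/(2\beta+1)},\tag{5}$$
choosing the sign so that the window stays on the same side of $c_g$ and within $[0,1]$.

The *relay rule* substitutes estimated levels into $\Delta^{\rm rel}$. The *slope rule* substitutes estimated levels and slopes into $\Delta$. In either case, we clip the estimate $\hat\Delta$ at a known bound on its target and choose
$$\hat\pi\in\operatorname*{argmax}_{\pi\in\Pi}\sum_{i\in\text{second half}}\mathbf 1\{\pi(X_i,G_i)\ne\tilde\pi(X_i,G_i)\}\,\hat\Delta(X_i,G_i).\tag{6}$$

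## 5 Theoretical guarantees

### 5.1 Assumptions for estimation

Fix $\beta\ge1$, $\eta\in(0,1]$ and $\Lambda,L\ge8\bar\lambda$. The last condition is used only in the lower bounds, to leave room for the slopes that Assumption 1 allows.

**Assumption 2 (Regularity of the observed data).** We have $|Y|\le\Lambda$, and $(X,G)$ has a density $p(x,g)\ge\eta/Q$. On each side of $c_g$, the derivative of $\tilde m(\cdot,g)$ of order $\lceil\beta\rceil-1$ is Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$.

As in the main procedure of ZBI, these conditions serve estimation and do not enter $\mathcal M$. Let $\mathcal P_\beta$ be the set of observed laws satisfying (1) and Assumption 2. The minimax regret is
$$R_n(\beta)=\inf_{\hat\pi}\sup_{P\in\mathcal P_\beta}\mathbb E_P[\operatorname{Reg}(\hat\pi)],$$
where $\hat\pi$ ranges over all, possibly randomized, rules with values in $\Pi$. Constants may depend on the fixed parameters of the model, but not on $n$ or $P$.

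### 5.2 Performance with a fixed number of cutoffs

**Theorem 1 (Learnability).** For every $n$,
$$\frac{\ell^2}{16Q}\,D\ \le\ R_n(1)\ \le\ QD+Cn^{-1/3}.$$
In particular, $R_n(1)\to0$ if and only if $D=0$. The relay rule attains the upper bound.

To see the mechanism, take three groups with a common constant. For $x\in[c_2,c_3]$, the bound $\underline m(1,x,3)$ contains half the total variation of $\tilde m(\cdot,1)-\tilde m(\cdot,2)$ over $[x,c_3]$. An oscillation too small to detect can therefore turn an unsafe reform into a guaranteed improvement. Aligned trees are the only metrics for which this cannot happen.

Smoothness limits such oscillations, but the division remains.

**Theorem 2 (Loss of one derivative).**

(i) If $D=0$ and $\beta\ge1$, then $R_n(\beta)\asymp n^{-\beta/(2\beta+1)}$, and the relay rule attains this rate.

(ii) If $D>0$ and $\beta>1$, then
$$\frac{n^{-(\beta-1)/(2\beta+1)}}{\log n}\ \lesssim\ R_n(\beta)\ \lesssim\ n^{-(\beta-1)/(2\beta+1)},$$
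and the slope rule attains the upper bound.

(iii) For every $D$ and $\beta\ge1$, the relay rule is safe: $\mathbb E[\{V(\tilde\pi,m)-V(\hat\pi,m)\}_+]\le Cn^{-\beta/(2\beta+1)}$ for all $P\in\mathcal P_\beta$ and $m\in\mathcal M$.

With the customary two derivatives, the exponent falls from $2/5$ to $1/5$. We do not determine the logarithmic factor in (ii).

**Remark 2.** These results are consistent with those of ZBI. Their all-reference bound is a maximum of finitely many affine combinations of levels, so Lemmas A.1 and A.2 learn it at rate $n^{-\beta/(2\beta+1)}$ for any constants. The difficulty lies in the further welfare certified by switching references.

### 5.3 Performance with many cutoffs

By Remark 1, when both treatment conditions share their constants, the only learnable case for $\beta=1$ is that of groups ordered on a line. Relays remain useful there. With closely spaced cutoffs, parallel curves and $\lambda_{wgg'}=\lambda|c_g-c_{g'}|$, they reduce the all-reference penalty from about $\lambda(c_g-x)^2$ to about half of that. Each switch, however, adds estimation error.

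**Theorem 3 (Three regimes).** Let the cutoffs be equally spaced with $c_1=1/4$ and $c_Q=3/4$, and let $\lambda_{wgg'}=\lambda|c_g-c_{g'}|$. For $2\le Q\le n$, with constants depending only on $(\lambda,\Lambda,L,\eta)$,
$$R_n(1)\asymp\begin{cases}(Q^2/n)^{1/3},&Q\le n^{1/5},\\ n^{-1/5},&n^{1/5}\le Q\le n^{3/5},\\ (Q/n)^{1/2},&n^{3/5}\le Q\le n.\end{cases}$$

In the first regime, the rule in our proof switches reference at every cutoff. In the second, it pools neighboring groups into about $n^{1/5}$ references, and further groups do not affect the rate. In the third, the cost of learning each group's own level dominates.

## 6 Concluding remarks

The Lipschitz constants determine both how much welfare can be certified and how quickly it can be learned. The defect $D$ can be computed before any outcomes are seen. Scaling all constants by a positive multiplier, as in the sensitivity analysis of ZBI, does not change whether it is zero. An analyst who specifies constants only between neighboring cutoffs obtains $D=0$ automatically.

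Our analysis is theoretical and leaves two questions open. The first is how the many-cutoff rate depends on the shape of a general tree. The second is how the criterion changes when shape restrictions or higher-order smoothness enter the ambiguity set itself.

# Supplementary Appendix

## A Proofs and Derivations

The map $(w,x,g)\mapsto(1-w,1-x,Q+1-g)$ exchanges the two treatment conditions. We therefore give arguments for $w=1$ and write $\lambda_{ab}=\lambda_{1ab}$.

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Assumption 1 says that $|m'(w,u,a)-m'(w,u,b)|\le\lambda_{wab}$ almost everywhere. Hence (1) is necessary, and every $m\in\mathcal M$ has $m'(1,u,g)\le\sigma_1(u,g)$ for almost every $u\ge c_1$. Integration gives $m(1,x,g)\ge\underline m(1,x,g)$ for $x\in[c_1,c_g]$.

Conversely, the triangle inequality gives $|\sigma_1(u,g)-\sigma_1(u,g')|\le\lambda_{gg'}$. Under (1), $\sigma_1(u,g)=\tilde m'(u,g)$ whenever $g\in\mathcal R_1(u)$. Thus $\underline m\in\mathcal M$. Policies in $\Pi$ agree with $\tilde\pi$ outside $[c_1,c_Q)$, so (2) follows. ∎

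*Proof of Proposition 2.* (i) In such a tree, $\{1,\dots,g-1\}$ spans a subtree. Every path from $g$ into that subtree passes through the lower neighbor of $g$, so $D_1=0$. Conversely, if $D_1=0$, attach $g=2,\dots,Q$ successively to $\operatorname{pa}(g)$ by an edge of length $\lambda_{\operatorname{pa}(g),g}$. By induction, the path metric equals $\lambda_1$.

(ii) Fix $b\le k$. Every $j>k$ satisfies $\lambda_{bj}\ge\lambda_{b,\operatorname{pa}(j)}+\lambda_{\operatorname{pa}(j),j}-D_1$. Summing along the chain from $g$ to $a$ and using the triangle inequality gives $\lambda_{bg}\ge\lambda_{ba}+\lambda_{ag}-QD_1$. By (1),
$$\tilde m'(u,b)+\lambda_{bg}\ge\tilde m'(u,a)+\lambda_{ag}-QD_1.$$
Minimizing over $b\le k$ gives the upper inequality. The lower one holds because $a\le k$. ∎

### A.2 Lemmas for the upper bounds

Under Assumption 2, $\tilde m(\cdot,g)$ is Lipschitz on each side of $c_g$ with a known constant $L'$. This equals $L$ if $\beta=1$, and otherwise follows by interpolation between the sup norm and the Hölder seminorm. Both $|\Delta|$ and $|\Delta^{\rm rel}|$ are at most $2\Lambda+L'+\bar\lambda$, which we use as the clipping level.

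**Lemma A.1.** For deterministic weight functions $v_1,\dots,v_Q$,
$$\mathbb E\Big|\sum_g\int v_g(x)\{\hat m(x,g)-\tilde m(x,g)\}\,dx\Big|\le C\frac Qn\sum_g\|v_g\|_1+C\Big(\frac Qn\sum_g\|v_g\|_2^2\Big)^{1/2},$$
where $C$ depends only on $\Lambda$, $L'$, $\eta$ and $c_1\wedge(1-c_Q)$. Consequently, for $j<\beta$, the estimator (5) has mean absolute error at most $Cn^{-(\beta-j)/(2\beta+1)}$, uniformly in $x$, when $Q$ is fixed.

*Proof.* Let $\nu=\eta\lfloor n/2\rfloor/Q$. An interval of length $z$ contains no first-half observation from group $g$ with probability at most $e^{-\nu z}$.

Write $\hat m-\tilde m=\xi+b$, where $\xi(x,g)$ is the regression residual of the nearest observation, or zero if there is none. If that observation exists, $|b(x,g)|$ is at most $L'$ times its distance from $x$. Otherwise $|b(x,g)|\le\Lambda$. Integrating the tail bound gives $\mathbb E|b(x,g)|\le C/\nu$.

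Given the scores and groups, the residuals are independent and centered. Hence $\xi$ is uncorrelated across groups. If $x$ and $y$ share a nearest observation, no other observation of that group lies between them, so one half of that interval is empty. Therefore
$$|\mathbb E[\xi(x,g)\xi(y,g)]|\le2\Lambda^2e^{-\nu|x-y|/2}.$$
Young's inequality bounds the second moment of $\sum_g\int v_g\,\xi(\cdot,g)$ by $8\Lambda^2\nu^{-1}\sum_g\|v_g\|_2^2$. This proves the first claim.

The weight in (5) has $\|v\|_1\le Ch^{-j}$ and $\|v\|_2^2\le Ch^{-2j-1}$. Its smoothing bias is at most $Ch^{\beta-j}$ by Taylor's theorem, which gives the second claim. ∎

**Lemma A.2.** Let $\Delta^*$ be the bounded target of $\hat\Delta$, and let $\Gamma^*(\pi)=\mathbb E[\mathbf 1\{\pi\ne\tilde\pi\}\Delta^*]$. The rule (6) satisfies
$$\mathbb E\big[\max_\pi\Gamma^*(\pi)-\Gamma^*(\hat\pi)\big]\le2\sup_{x,g}\mathbb E|\hat\Delta(x,g)-\Delta^*(x,g)|+C\sqrt{Q/n}.$$

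*Proof.* Condition on the first half. The disagreement sets form a class of VC dimension $Q$, and $\hat\Delta$ is bounded. By symmetrization, contraction and the VC bound (Wainwright, 2019, Chapters 4–5), the normalized criterion deviates uniformly from its mean by at most $C\sqrt{Q/n}$ in expectation. That mean is uniformly within $\|\hat\Delta-\Delta^*\|_{L^1(P)}$ of $\Gamma^*$. A maximizer loses at most twice the total error. ∎

### A.3 Lemmas for the lower bounds

All our constructions have $p(x,g)=1/Q$, $Y\in\{-\Lambda,\Lambda\}$ and $|\tilde m|\le\Lambda/2$, so $\tilde m$ determines the law. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and applying Pinsker's inequality gives
$$\operatorname{TV}(P_0^n,P_1^n)^2\le n\Lambda^{-2}\,\mathbb E[(\tilde m_0-\tilde m_1)^2(X,G)].\tag{7}$$
Put
$$\Gamma_g(t)=\frac1Q\int_{t\wedge c_g}^{t\vee c_g}\Delta(x,g)\,dx,\qquad \operatorname{Reg}_g(t)=\max\Gamma_g-\Gamma_g(t).$$
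By (2), $\operatorname{Reg}(\pi)=\sum_g\operatorname{Reg}_g(t_g)$, and every term is nonnegative.

**Lemma A.3.** Fix $g$. Let two priors give probability at least $1-\alpha$ to sets of laws $E_0$ and $E_1$, respectively. Suppose that, for some $r>0$ and $\varepsilon\ge0$, every pair in $E_0\times E_1$ satisfies
$$\Delta_0(\cdot,g)+\Delta_1(\cdot,g)\le\varepsilon,\qquad \max\Gamma_{1,g}\ge r+\varepsilon/Q.$$
Then, for any rule, the two Bayes risks for the loss $\operatorname{Reg}_g$ sum to at least $r(1-\tau-2\alpha)$. Here $\tau$ is the total variation distance between the two mixture laws of the sample.

*Proof.* Since $\max\Gamma_{0,g}\ge0$ and $\Gamma_{0,g}+\Gamma_{1,g}\le\varepsilon/Q$, the two regrets sum to at least $r$ at every $t$. Let $e_i(t)=r\wedge\inf_{E_i}\operatorname{Reg}_g(t)$, so that $e_0+e_1\ge r$. The $i$th Bayes risk is at least the mixture expectation of $e_i(\hat t_g)$, minus $r\alpha$. Integrating $e_0+e_1$ against the minimum of the two mixture laws proves the claim. ∎

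We next construct a family of laws. Fix $g\ge2$ and $I=[c_{g-1},c_g]$. Call $s\in\mathbb R^{g-1}$ *feasible* if $|s_a-s_b|\le\lambda_{ab}$ for all $a,b<g$, and let
$$\phi(s)=\min_{a<g}(s_a+\lambda_{ag}).$$
Take a feasible $s^\circ\in[0,\bar\lambda]^{g-1}$. Extend it to $b\ge g$ by $s_b^\circ=\min_{a<g}(s_a^\circ+\lambda_{ab})$, so that $s_g^\circ=\phi(s^\circ)$.

Take $\mu\in[0,\bar\lambda]$ and a Lipschitz function $f=(f_a)_{a<g}$ that vanishes outside $I$, with $s^\circ+f'$ feasible almost everywhere. Set $f_b=0$ for $b\ge g$, and define
$$\tilde m(x,b)=\begin{cases}s_b^\circ(x-c_g)+f_b(x),&x\ge c_b,\\ (s_g^\circ-\mu)(x-c_g),&x<c_b.\end{cases}\tag{8}$$

**Lemma A.4.** The function (8) satisfies (1), and on $I$,
$$\Delta(x,g)=\int_x^{c_g}\{\phi(s^\circ)-\phi(s^\circ+f'(u))-\mu\}\,du.\tag{9}$$
Suppose the laws in $E_i$ are of this form and satisfy $|\Delta(x,g)-(2i-1)\delta(c_g-x)|\le\varepsilon$ on $I$, for $i=0,1$, where $6\varepsilon<\delta\ell^2$. Then Lemma A.3 applies with $r=(\delta\ell^2/2-3\varepsilon)/Q$.

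*Proof.* All control slopes are equal. The treated slopes satisfy (1) on $I$ by feasibility, and elsewhere by the triangle inequality. Formula (9) follows from the definition of $\Delta$.

To the left of $I$, the minimum defining $\sigma_1$ runs over fewer groups, so $\sigma_1(u,g)\ge s_g^\circ$ and $\Delta(x,g)\le\Delta(c_{g-1},g)$. To the right of $I$, $\sigma_0(u,g)\le s_g^\circ$, so $\Delta(x,g)\le0$. Thus $\Delta_0+\Delta_1\le2\varepsilon$ everywhere for group $g$. Finally, $\Gamma_{1,g}(c_{g-1})\ge(\delta\ell^2/2-\varepsilon)/Q$. ∎

### A.4 Proof of Theorem 1

*Upper bound.* Since $\Delta^{\rm rel}$ involves at most $2Q$ levels, Lemmas A.1 and A.2 give, for every $\beta\ge1$,
$$\mathbb E\big[\max_\pi\Gamma^{\rm rel}(\pi)-\Gamma^{\rm rel}(\hat\pi)\big]\le Cn^{-\beta/(2\beta+1)}.\tag{10}$$
By (4), the expected regret exceeds the left side by at most $QD$.

*Lower bound.* By symmetry, assume $D=D_1>0$, and let $g$ attain the outer maximum in (3). Choose $a<g$ to minimize $\lambda_{ag}$. Then choose $b<g$ to maximize
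$$D'=\lambda_{ba}+\lambda_{ag}-\lambda_{bg}.$$
We have $D\le D'\le\bar\lambda$.

The vectors $s^a=(\lambda_{aj})_{j<g}$ and $s^b=(\lambda_{bj})_{j<g}$ are feasible, as is $s^\circ=(s^a+s^b)/2$. The triangle inequality and the choice of $a$ give
$$\phi(s^a)=\lambda_{ag},\qquad\phi(s^b)=\lambda_{bg},\qquad\phi(s^\circ)=\tfrac12\lambda_{ab}+\lambda_{ag}.$$
Consequently, $\phi(s^\circ)-\{\phi(s^a)+\phi(s^b)\}/2=D'/2$.

Use (8) with $\mu=\delta=D'/4$. Under $P_0$, take $f=0$. Under $P_1$, let $s^\circ+f'$ alternate between $s^a$ and $s^b$ on $2N$ equal subintervals of $I$. Then $f$ vanishes at both ends of $I$ and $\|f\|_\infty=O(1/N)$. All slopes are at most $2\bar\lambda$ in absolute value, so both laws belong to $\mathcal P_1$.

By (9), Lemma A.4 applies with $\varepsilon=O(1/N)$. Keep $n$ fixed and let $N\to\infty$. Then $\tau\to0$ by (7), and Lemma A.3 gives
$$2R_n(1)\ge\frac{\delta\ell^2}{2Q}\ge\frac{D\ell^2}{8Q}.\qquad∎$$

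### A.5 Proof of Theorem 2

*Upper bounds and safety.* If $D=0$, then $\Delta=\Delta^{\rm rel}$, and (10) gives the upper bound in (i). Minima and maxima are 1-Lipschitz in the sup norm. Lemma A.1 therefore bounds the pointwise error of the slope rule's $\hat\Delta$ by $Cn^{-(\beta-1)/(2\beta+1)}$, and Lemma A.2 gives the upper bound in (ii). Part (iii) follows from (10), because
$$V(\tilde\pi,m)-V(\hat\pi,m)\le-\Gamma^{\rm rel}(\hat\pi)\le\max\Gamma^{\rm rel}-\Gamma^{\rm rel}(\hat\pi).$$

*Lower bound in (i).* Start from (8) with $g=Q$, $s^\circ=0$, $f=0$ and $\mu=0$. Its gain $\Delta_\circ(\cdot,Q)$ is nonpositive and vanishes on $I$.

Replace the treated mean of group $Q$ by $\pm\epsilon h^\beta\chi((x-c_Q)/h)$, where $h=n^{-1/(2\beta+1)}$ and $\chi$ is smooth, supported in $[-1,1]$, with $\chi(0)=1$. For a small constant $\epsilon$, both laws lie in $\mathcal P_\beta$, and (7) gives $\tau\le1/2$. Their gains for group $Q$ are $\Delta_\circ\pm\epsilon h^\beta$. Lemma A.3 applies with $r=\epsilon h^\beta\ell/Q$.

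*Lower bound in (ii).* Take $g,a,b$ as in the proof of Theorem 1. The index $a$ attains the minimum in $\phi(ts^b)$ at $t=0$. It does not at $t=1$, since $D'>0$. Let $t^\circ<1$ be the last $t\in[0,1]$ at which it does, and set $s^\circ=t^\circ s^b$.

This vector satisfies every feasibility constraint strictly. By continuity, another index ties with $a$ at $s^\circ$. Writing $\mathbf e_a$ for the $a$th unit vector, we obtain
$$\phi(s^\circ)-\phi(s^\circ+z\mathbf e_a)=\max(-z,0).\tag{11}$$

Divide $I$ into $N=\lceil n^{1/(2\beta+1)}\rceil$ cells of width $h$, with left endpoints $x_j$. Fix a nonzero $\psi\in C_c^\infty(0,1)$, and perturb only group $a$:
$$f_a(x)=\epsilon h^\beta\sum_{j=1}^N\theta_j\,\psi\{(x-x_j)/h\},\qquad|\theta_j|\le1.$$
The average of $\max(-f_a',0)$ over cell $j$ is $\gamma|\theta_j|$, where $\gamma=\epsilon h^{\beta-1}\|\psi'\|_1/2$.

We use Lemma 1 of Cai and Low (2011), together with Bernstein's rate for polynomial approximation of $|\theta|$. For each even $K\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $K$ and
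$$\int|\theta|\,d\nu_1-\int|\theta|\,d\nu_0\ge c/K,$$
where $c>0$ is universal.

Take $K=2\lceil\log n\rceil$. Under prior $i$, draw the $\theta_j$ independently from $\nu_i$. Define $\mu$ and $\delta$ by $\mu+(2i-1)\delta=\gamma\int|\theta|\,d\nu_i$, so that $\delta\gtrsim h^{\beta-1}/\log n$. For small $\epsilon$ and large $n$, all the resulting laws (8) lie in $\mathcal P_\beta$.

By (9), (11) and Kolmogorov's maximal inequality, under prior $i$,
$$\sup_{x\in I}|\Delta(x,g)-(2i-1)\delta(c_g-x)|=O_p(\gamma\sqrt h)=o_p(\delta).$$
An incomplete cell contributes only $O(\gamma h)$ here. Lemma A.4 thus applies with $\alpha\to0$ and $r\asymp\delta$.

It remains to show that $\tau\to0$. Condition on the scores and groups, so that both mixtures are products over cells. Let $n_j$ be the number of group-$a$ observations in cell $j$. Relative to $f=0$, that cell has likelihood ratio $\prod_{i=1}^{n_j}(1+\theta_j\zeta_i)$. Under $f=0$, the $\zeta_i$ are independent and centered, with $\zeta_i^2\le v:=C\epsilon^2h^{2\beta}$.

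Expand this product and integrate over $\theta_j$. Terms of degree at most $K$ agree under the two priors, and distinct products of the $\zeta_i$ are orthogonal. The conditional distance $\tau_j$ in cell $j$ therefore satisfies
$$\tau_j^2\le\sum_{k>K}\binom{n_j}{k}v^k.$$
We have $\mathbb E\binom{n_j}{k}\le(nh)^k/k!$, and $nhv\le1$ for small $\epsilon$. Hence $\tau\le\sum_j\mathbb E\tau_j\le N/\sqrt{K!}\to0$. Lemma A.3 gives $R_n(\beta)\gtrsim\delta$. ∎

### A.6 Proof of Theorem 3

Here $\ell=1/\{2(Q-1)\}$, and the claimed rate is
$$\rho=\big\{(Q^2/n)^{1/3}\wedge n^{-1/5}\big\}\vee(Q/n)^{1/2}\le1.$$
Let $k(u)=\max\{k:c_k\le u\}$, with $k(u)=1$ for $u<c_1$, and let $F(x)=\int_{c_1}^x\tilde m'(u,k(u))\,du$. By Proposition 2, for $c_1\le x<c_g$,
$$\Delta(x,g)=\tilde m(c_g+,g)-\tilde m(x,g)+F(x)-F(c_g)-\lambda\int_x^{c_g}(c_g-c_{k(u)})\,du.\tag{12}$$

*Upper bound.* By Lemma A.2 and symmetry, it suffices to estimate $F(x)$ and the treated means $\tilde m(x,g)$, for $x\in[c_1,c_Q]$, with mean absolute error $C\rho$.

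Set $q=\lceil Q\rho\rceil$ and $h=\rho/4$. We have $Q/q\le Q\wedge\rho^{-1}$, and either $\rho^3\ge Q^2/n$ or $\rho^5\ge1/n$. It follows that
$$(q-1)\ell\le\rho,\qquad \frac Qn\cdot\frac Qq\le\rho,\qquad\frac{(Q/q)^2}{nh}\le4\rho^2.\tag{13}$$

For $1\le j\le\lfloor Q/q\rfloor$, let $u_j=c_{jq}$. On $[u_j,1]$, let $M_j$ be the average of $\tilde m(\cdot,a)$ over $(j-1)q<a\le jq$. If $u_j$ is the last of these points not exceeding $u$, then (1) gives $|M_j'(u)-\tilde m'(u,k(u))|\le2\lambda\rho$. Also, $|F|\le L\rho$ on $[c_1,u_1]$, where we estimate $F$ by zero.

For $x\ge u_1$, let $j$ be the last index with $u_j\le x$. Integration yields
$$F(x)=M_j(x)-M_1(u_1)+\sum_{i=2}^j(M_{i-1}-M_i)(u_i)+O(\rho).$$
Estimate this expression by replacing $\tilde m$ with $\hat m$, and each evaluation at a point $y$ with an average over $[y,y+h]$.

Each $M_i$ is $L$-Lipschitz, and each of the at most $Q/q$ differences $M_{i-1}-M_i$ is $\lambda q\ell$-Lipschitz. The averaging bias is therefore at most $(2L+\lambda)h$. Each group appears in at most two windows, so
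$$\sum_g\|v_g\|_1\le\frac{2Q}q,\qquad\sum_g\|v_g\|_2^2\le\frac{4Q}{q^2h}.$$
Lemma A.1 and (13) bound the remaining error by $C\rho$.

Now consider $\tilde m(x,g)$ with $x\in[c_g,c_Q]$. Choose $q$ consecutive groups that include $g$, and let $M$ be their average regression function. Let $y$ be the larger of $x$ and their highest cutoff, so that $y-x\le\rho$. On $[y,1]$, the function $\tilde m(\cdot,g)-M$ is $\lambda\rho$-Lipschitz. Hence
$$\tilde m(x,g)=\frac1h\int_y^{y+h}M(u)\,du+4\int_{3/4}^1\{\tilde m(u,g)-M(u)\}\,du+O(\rho).$$
By Lemma A.1 and (13), substituting $\hat m$ costs at most $C\{\sqrt{Q/(nqh)}+\sqrt{Q/n}\}\le C\rho$. This proves the upper bound.

*Lower bound.* Take a base law with all observed treated means equal to zero and with observed control means
$$\tilde m(x,g)=-\lambda\int_x^{c_g}(c_g-c_{k(u)})\,du.$$
This law lies in $\mathcal P_1$. By (12), its gain $\Delta_\circ(x,g)$ vanishes for $x<c_g$. For $u\in(c_g,c_Q)$ we have $\sigma_0(u,g)=\lambda(c_g-c_{k(u)})\le0$, so $\Delta_\circ\le0$ everywhere.

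Since $D=0$, the gain is affine in $\tilde m$. Opposite perturbations within $\mathcal P_1$ therefore satisfy $\Delta_++\Delta_-=2\Delta_\circ\le0$, as Lemma A.3 requires. We use two kinds of perturbation.

First, let $h=(Q^2/n)^{1/3}\wedge n^{-1/5}$. Add $\pm f_g$ to the treated means, with a common sign, where
$$f_g(x)=\epsilon\ell\sum_{j=2}^g(c_j+h-x)_+,\qquad x\ge c_g.$$
Adjacent differences have slope at most $\epsilon\ell$ in absolute value, so both laws lie in $\mathcal P_1$ for a small constant $\epsilon$. Each $f_g$ vanishes beyond $c_g+h$ and is at most $\epsilon h(\ell+h)$. By (7), for small $\epsilon$,
$$\tau^2\le Cn\epsilon^2h^3(\ell+h)^2\le C\epsilon^2\le1/4.$$

These perturbations accumulate along the relay. For $c_1\le x<c_g$ and $k=k(x)$, equation (12) gives
$$\Delta_+(x,g)=f_k(x)+\sum_{j=k+1}^g(f_j-f_{j-1})(c_j)\ge\epsilon h\ell(g-k)\ge\epsilon h(c_g-x).$$
Lemma A.3 applies to each $g\ge2$ with $r=\epsilon h(c_g-c_1)^2/(2Q)$. Summing over $g$ gives $R_n(1)\gtrsim h$.

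Second, add the constant $\theta_g\epsilon\sqrt{Q/n}$ to the treated mean of group $g$, with independent uniform signs $\theta_g$. The slopes are unchanged, so $\Delta(\cdot,g)$ depends only on $\theta_g$. By (7), changing one sign gives $\tau\le1/2$ for small $\epsilon$. Conditionally on the other signs, Lemma A.3 applies to each $g\ge2$ with $r=\epsilon\sqrt{Q/n}\,(c_g-c_1)/Q$. Averaging over the signs and summing over $g$ gives $R_n(1)\gtrsim\sqrt{Q/n}$.

The two bounds together give $R_n(1)\gtrsim\rho$. ∎
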